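# Sparse Random Search: Optimal Query Exponents for Global Optimization under Approximate Gradient Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Tong (2024) find stationary points of a smooth nonconvex function on $\mathbb R^d$ with only a $\log\log d$ dependence on the dimension. They assume that the $s$ largest entries of every gradient carry a fraction $\rho$ of its squared norm. We ask what the same assumption buys for *global* minimization, which in general takes exponentially many queries. For every fixed $s$ and $\rho<1$, we show that
$$O\big(d^{\lceil s/\rho\rceil-1}\,\varepsilon^{-\lfloor s/\rho\rfloor/2}\big)$$
queries find an $\varepsilon$-optimal point, and that neither exponent can be lowered. We also determine how the dependence on $d$ disappears as $\rho\to1$: uniformly over $\rho>s/(s+1)$, the complexity is $\Theta\big((1+(1-\rho)d)^s\varepsilon^{-s/2}\big)$. One non-adaptive random search attains all the upper bounds. The lower bounds hold for adaptive randomized algorithms with exact gradients.

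**Table 1.** Queries for global minimization. Here $N=R\sqrt{L/\varepsilon}$, where $L$ is the smoothness and $R$ is the distance to a near-optimal point, and $k=\lfloor s/\rho\rfloor$.

| Function class | Lower bound | Upper bound |
|---|---|---|
| All smooth functions (classical) | $N^{\Omega(d)}$ | $N^{O(d)}$ |
| Fixed $s/\rho\notin\mathbb Z$ (this paper) | $\Omega((dN)^k)$ | $O((dN)^k)$ |
| Fixed $s/\rho\in\mathbb Z$, $\rho<1$ (this paper) | $\Omega((dN)^{k-1}+N^k)$ | $O(d^{k-1}N^k)$ |
| Uniformly in $\rho>\frac s{s+1}$ (this paper) | $\Omega((1+(1-\rho)d)^sN^s)$ | $O((1+(1-\rho)d)^sN^s)$ |

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x)$$
for a smooth, possibly nonconvex function $f$ that is accessible only through its values.

Work on high-dimensional zeroth-order optimization (ZOO) reduces the cost of this problem by assuming that gradients are sparse (Wang et al., 2018; Cai et al., 2022). Qiu and Tong (2024) introduced a weak form of the assumption: some $s$ entries of the gradient carry a fraction $\rho$ of its squared norm. These entries may change from point to point, the remainder may be dense, and $\rho$ may be small. Their estimator GraCe then supports gradient descent with $O(s\log\log\frac ds)$ queries per step.

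For nonconvex functions, these guarantees concern stationary points. Global guarantees that avoid an exponential dependence on $d$ typically require $f$ to be constant, or almost constant, along a fixed subspace of small codimension (Wang et al., 2016; Cartis et al., 2021). Approximate gradient sparsity provides no such subspace. This raises our question:

> *Does approximate gradient sparsity make the global minimum accessible, and what does it cost to let $\rho$ fall below $1$?*

The cost is polynomial in $d$, and its degree is a step function of $s/\rho$. For example, take $s=1$ and a fixed small accuracy. The complexity is $\Theta(d)$ for each $\rho\in[\frac12,1)$, it is $\Theta(d^2)$ for each $\rho\in[\frac13,\frac12)$, and so on. The paper contributes the following.

- **Optimal exponents.** For every $s$ and $\rho<1$, we determine the exponents of both the dimension and the accuracy (Corollary 5.2). When $s/\rho$ is not an integer, the bounds match up to a constant. When it is an integer, each exponent is optimal, but the joint bounds may differ by a factor of order $N$.
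- **The transition between exponents.** At fixed accuracy, our bounds match uniformly in $\rho$ and $d$, up to factors depending on $\lfloor s/\rho\rfloor$. In particular, for fixed $s$, global minimization is dimension-free exactly when $1-\rho=O(1/d)$.
- **A volume bound for sublevel sets.** Our main tool converts the probability of being at bounded distance from a sublevel set into the probability of being very close to it. It needs no union bound over supports (Lemma 3.3).
- **Lower bounds against exact gradients.** Neither adaptivity nor a better gradient estimator can improve the exponents (Theorem 5.1). The hard functions satisfy all the assumptions of Qiu and Tong.

## 2 Preliminaries

### 2.1 Notation

For $S\subseteq[d]$, write $x_S$ for the restriction of $x$ to $S$, and $S^c$ for the complement of $S$. The number of nonzero entries of $x$ is $\|x\|_0$. For a real number $u$, let $u_+=\max\{u,0\}$, and let $[0,u]$ be the segment between $0$ and $u$, whatever the sign of $u$.

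Given an integer $s\ge1$ and $0<\rho\le1$, put
$$\kappa:=s/\rho,\qquad k:=\lfloor\kappa\rfloor,\qquad\theta:=\kappa-k\in[0,1).$$
Thus $k\ge s$, with equality exactly when $\rho>s/(s+1)$. We take $d>k$, since Assumption 1 below is vacuous otherwise.

For $0<p\le1$, let
$$\nu_p:=(1-p)\delta_0+\tfrac p2e^{-|u|}\,du,\qquad\mu_p:=\nu_p^{\otimes d}.$$
Under $\mu_p$, each coordinate is independently a standard Laplace variable with probability $p$ and zero otherwise.

### 2.2 Assumptions

**Assumption 1** (Approximate gradient sparsity; Qiu and Tong, 2024). The function $f$ is continuously differentiable, and all its gradients lie in the closed cone
$$\mathcal C:=\Big\{g\in\mathbb R^d:\max_{|I|=s}\|g_I\|_2^2\ge\rho\|g\|_2^2\Big\}.$$

We use it through two inequalities. Let $g\in\mathcal C$ with $\|g\|_\infty\le1$, and let $H$ index its $s$ largest magnitudes. Since $\|g\|_2^2\le\|g_H\|_2^2/\rho$ and $\|g_H\|_2^2\le s$,
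$$\|g\|_2^2\le\kappa,\qquad\|g_{H^c}\|_2^2\le\kappa-s.\tag{1}$$

**Assumption 2** (Smoothness). The gradient of $f$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 3** (Lower bound and search radius). We have $f_*:=\inf f>-\infty$. Some point $y$ within Euclidean distance $R$ of the initial point $x_1$ satisfies $f(y)\le f_*+\varepsilon/4$.

Put $N:=R\sqrt{L/\varepsilon}$. Let $Q$ be the smallest number of queries with which some randomized algorithm, on every $f$ satisfying Assumptions 1–3, returns a point $\hat x$ with $f(\hat x)\le f_*+\varepsilon$ with probability at least $2/3$. Queries and output may lie anywhere in $\mathbb R^d$.

In the analysis we replace $f$ by $f(x_1+R\,\cdot)/(LR^2)$. The initial point is then $0$, and $R=L=1$ and $\varepsilon=N^{-2}$.

## 3 SpaRS: Sparse Random Search

Algorithm 1 perturbs a random set of about $m$ coordinates of the initial point. Half of its queries use the scale
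$$m_*:=\max\Big\{1,\frac d{1+\theta d}\Big\},\qquad\text{which satisfies }1\le m_*\le d\text{ and }\theta m_*<1.$$
The other half draw $m$ from a power law.

> **Algorithm 1: SpaRS**
>
> **Input:** initial point $x_1$; radius $R$; scale $m_*$; budget $T$.
>
> 1. Repeat $T$ times independently:
>    - With probability $1/2$, set $m\gets m_*$. Otherwise draw $U\sim\mathsf{Unif}(0,1)$ and set $m\gets\min\{m_*,U^{-2}\}$.
>    - Draw $z\sim\mu_{m/d}$ and query $f(x_1+Rz)$.
> 2. **Return** the queried point of smallest value.

Section 3.1 describes the cheapest way to move one point into a sublevel set. Section 3.2 uses this description to bound the probability that a random point lands near the set. All proofs are in Appendix A.

### 3.1 Base case: A fixed point

Throughout Section 3, $f$ satisfies Assumption 1 and $A=\{f\le t\}$ is a nonempty sublevel set.

Fix $0<\eta\le1$, and put $\alpha=\frac{1+\eta}2$ and $\beta=\frac{1-\eta}2$. The cost of moving from $z$ to $x$ is
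$$c(z,x):=\alpha\|x-z\|_1+\beta\big(\|x\|_1-\|z\|_1\big).$$
Moving a coordinate away from zero costs $1$ per unit length, and moving it toward zero costs $\eta$. For $\eta=1$ this is the $\ell_1$ distance.

Let $V(z):=\min_{x\in A}c(z,x)$, and let $\pi(z)$ be the lexicographically smallest minimizer. The set of *displaced coordinates* is
$$D(z):=\{i:\pi(z)_i\ne z_i\}.$$
Although $A$ may be irregular, a single vector of $\mathcal C$ controls both $D(z)$ and the slope of $V$ in a given direction.

**Lemma 3.1.** *Let $z,v\in\mathbb R^d$. If $\eta<1$, assume that $z_iv_i\ge0$ for all $i$. Suppose that $\tau\mapsto V(z+\tau v)$ has right derivative $\gamma$ at $0$. Then there is $g\in\mathcal C$ with*
$$\|g\|_\infty\le1,\qquad|g_i|\ge\eta\ \text{ for all }i\in D(z),\qquad\gamma\le\sum_i\min\{\eta,|g_i|\}\,|v_i|.$$

Call $\eta$ *admissible* if $\eta=1$, or if $k=s$ and $\eta^2>\theta$.

**Lemma 3.2.** *If $\eta$ is admissible, then $|D(z)|\le k$ for every $z$. Moreover, $V(0)\le\sqrt\kappa\,\|y\|_2$ for every $y\in A$.*

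So every nonempty sublevel set can be reached by changing at most $k$ coordinates. A grid search over all $k$-sparse points therefore takes $O_k((dN)^k)$ queries. This is wasteful when $\theta$ is small: it loses a factor $d$ when $s/\rho$ is an integer, and up to $d^s$ as $\rho\to1$. To remove the loss, we test many supports with each query.

### 3.2 General case: A random point

A query with $m$ nonzero coordinates covers about $m^k$ supports of size $k$. There are two difficulties.

The first is that $D(z)$ depends on $z$, and a union bound over its possible values would cancel the gain. We avoid this by moving $z$ most of the way toward $\pi(z)$. The new point has the same projection, so it determines which coordinates were moved, up to $2^k$ possibilities.

For $b>0$, $0<h\le1$ and an integer $0\le j\le k$, define
$$E_j:=\big\{z:V(z)\le b,\ \#\{i\in D(z):z_i=0\}\le j\big\},\qquad F:=\{z:\|z-\pi(z)\|_\infty\le h\}.$$

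**Lemma 3.3.** *If $\eta$ is admissible, then for all $0<p\le1$,*
$$\mu_p(F)\ge e^{-2b}\,(h/6)^k\,p^j\,\mu_p(E_j).$$

The second difficulty is that many small partial derivatives together can carry a random point far from $A$. By (1), this drift is slow when $k=s$, and also when the displaced coordinates are $k$ zero coordinates of $z$. In the remaining case, Lemma 3.3 charges only $p^{k-1}$. This gives the following alternative.

**Lemma 3.4.** *Suppose that $A$ meets the Euclidean unit ball. Take $b=16(k+1)$. Take $\eta=m_*^{-1/2}$ if $k=s$, and $\eta=1$ if $k>s$. Then $\eta$ is admissible, and at least one of the following holds:*

*(a) $\mu_{m_*/d}(E_k)\ge\frac12$;*

*(b) $k>s$ and $\displaystyle\int_1^{m_*}\mu_{m/d}(E_{k-1})\,\frac{dm}{\sqrt m}\ge\frac12$.*

The two halves of Algorithm 1 correspond to these two cases.

## 4 Global Optimization with SpaRS

For $t=f_*+\varepsilon/4$ and $h$ of order $1/N$, smoothness makes every point of $F$ an $\varepsilon$-optimal point. Lemmas 3.3 and 3.4 then give the upper bound.

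**Theorem 4.1.** *Let $f$ satisfy Assumptions 1–3, and let $N\ge1$. Algorithm 1 returns $\hat x$ with $f(\hat x)\le f_*+\varepsilon$ with probability at least $2/3$ whenever*
$$T\ge C_k\Big((1+\theta d)^k+1_{[k>s]}\,d^{k-1}\Big)N^k,\qquad C_k:=16e^{32(k+1)}\big(6\sqrt{2k}\big)^k.$$

The proof uses Assumption 1 only at points whose value lies slightly above $f_*+\varepsilon/4$. The gradients may be dense everywhere else.

## 5 Lower Bounds

The usual hard instance for global optimization hides a small bump. Lemma 3.2 excludes such instances: applied to a point whose coordinates are all large, it shows that every nonempty sublevel set is unbounded.

We hide a curved tube instead. It is narrow in a secret set of coordinates, and its center moves in those coordinates as the norm of the others grows. A query can enter the tube only if all the secret coordinates are among its largest entries.

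**Theorem 5.1.** *If $N\ge900k^{5/2}$, then*
$$Q\ge\frac1{6\,(600k^{5/2})^k}\Big((1+\theta d)^kN^k+1_{[k>s]}\,(dN)^{k-1}\Big).$$
*This remains true if each query also returns the exact gradient, and if $f$ is required to be bounded and Lipschitz continuous.*

Theorems 4.1 and 5.1 differ only in their constants and in one factor $N$ in the second term. Comparing them gives the results announced in the introduction.

**Corollary 5.2.** *Let $N\ge900k^{5/2}$.*

1. *For fixed $s$ and $\rho<1$, we have $Q=O\big(d^{\lceil s/\rho\rceil-1}N^{\lfloor s/\rho\rfloor}\big)$. Neither exponent can be lowered, even if the other is raised. If $s/\rho\notin\mathbb Z$, then $Q=\Theta((dN)^k)$.*
2. *For $s/(s+1)<\rho\le1$, we have $Q=\Theta\big((1+(1-\rho)d)^sN^s\big)$, with constants depending only on $s$.*
3. *For all $\rho$, we have $Q=\Theta\big((1+\theta d)^k+1_{[k>s]}d^{k-1}\big)$, with constants depending only on $k$ and $N$.*

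## 6 Related Work

### 6.1 Zeroth-order optimization with sparse gradients

Wang et al. (2018) and Cai et al. (2022) estimate gradients with LASSO and CoSaMP. Grapiglia and McKenzie (2025) adapt to an unknown sparsity level. Qiu and Tong (2024) build on the adaptive sparse recovery algorithm of Indyk, Price and Woodruff (2011). These optimization guarantees either assume convexity or concern stationarity. We know of no earlier bound on the global query complexity under Assumption 1 beyond those for general smooth functions.

### 6.2 High-dimensional global optimization

The exponential lower bound for general functions, and the hidden-bump method that we adapt, are classical (Nemirovski and Yudin, 1983). Bergstra and Bengio (2012) explain the success of random search by the presence of few relevant variables. Random embeddings exploit an unknown invariant subspace (Wang et al., 2016), or a nearly invariant one (Qian et al., 2016).

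Cartis et al. (2021) analyze embeddings both with and without an invariant subspace. Without one, their bound on the success probability decays exponentially in $d$. Assumption 1 allows functions with no invariant direction at all, such as our curved tubes.

Perturbing a random subset of coordinates is an established heuristic (Tolson and Shoemaker, 2007). Power-law mutation rates were proposed for bit strings by Doerr et al. (2017). Algorithm 1 combines these ideas, and our contribution is its analysis.

### 6.3 Geometry of $\ell_1$ projections

At an $\ell_1$-regularized minimizer, all active partial derivatives have the same magnitude. This fact underlies least angle regression (Efron et al., 2004), and it is the idea behind Lemma 3.2. Modas et al. (2019) use linearized $\ell_1$ projections to construct sparse adversarial examples.

The proof of Lemma 3.1 follows the penalty approach to multiplier rules (McShane, 1973). Lemma 3.3 uses a coordinatewise version of the classical fact that a nearest point remains nearest as one moves toward it (Federer, 1959).

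## 7 Concluding Remarks

Under approximate gradient sparsity, the dimension enters the cost of a stationary point at most through $\log\log d$. We have shown that for $\rho<1$ it enters the cost of a global minimum through exactly $d^{\lceil s/\rho\rceil-1}$. Three questions remain.

- **Joint dependence at integers.** When $k>s$ and $\theta<d^{-1/k}$, our bounds may differ by a factor of order $N$. We expect the lower bound to be the truth, but have not proved this.
- **Constants.** The constants in the two theorems differ by a factor $(2k)^{O(k)}$. The results are most informative for small $s/\rho$, and we make no empirical claims.
- **Constraints.** Our projections and queries use all of $\mathbb R^d$. The results do not cover functions defined only on a bounded domain.

## Appendix A: Proofs

### A.1 Preliminaries

The cost $c$ is a sum of one-dimensional costs. It has three properties.

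**(P1)** $\eta\|x-z\|_1\le c(z,x)\le\|x-z\|_1$, and $c(0,x)=\|x\|_1$.

**(P2)** $c(z,x)\le c(z,z')+c(z',x)$, with equality if each $z'_i$ lies between $z_i$ and $x_i$.

**(P3)** For scalars, $c(u,w)\ge\operatorname{dist}(w,[0,u])$.

The first two follow from the corresponding facts for $\|\cdot\|_1$. For (P3), take $u\ge0$ by symmetry. Then $c(u,w)$ equals $w-u$ for $w\ge u$, equals $\eta(u-w)$ for $0\le w\le u$, and equals $\eta u+|w|$ for $w\le0$.

By (P1) and (P2), $V$ is Lipschitz. The set of minimizers defining $V(z)$ is nonempty, compact and upper semicontinuous in $z$. Minimizing the coordinates over it in turn shows that $\pi$ is Borel, by the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). All sets below are therefore measurable.

We also need the bound
$$\int_{\mathbb R}e^{-2c(u,w)}\,\tfrac12e^{-|u|}\,du\le e^{-|w|}.\tag{2}$$
To see this, take $w\ge0$ and apply (P3). The ranges $u<0$, $0\le u\le w$ and $u>w$ contribute at most $\frac12e^{-2w}$, $\frac12(e^{-w}-e^{-2w})$ and $\frac12e^{-w}$, respectively.

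### A.2 Proof of Lemma 3.1

The gradient of $f$ may vanish on the boundary of $A$, so we obtain $g$ as a limit of rescaled gradients.

The vectors $g\in\mathcal C$ satisfying the first two conclusions form a compact set. It therefore suffices to prove the lemma with $\gamma$ replaced by an arbitrary $\gamma'<\gamma$.

Put $x=\pi(z)$. Choose $\tau_0>0$ such that $V(z+\tau v)\ge V(z)+\gamma'\tau$ for $0\le\tau\le\tau_0$. On $\mathbb R^d\times[0,\tau_0]$, define
$$\Psi_n(u,\tau):=n\,(f(u)-t)_+^2+c(z+\tau v,u)-\gamma'\tau+\|u-x\|_2^2+\tau^2.$$
This function is coercive, so it has a minimizer $(u_n,\tau_n)$. We have
$$\Psi_n(u_n,\tau_n)\le\Psi_n(x,0)=V(z).$$
Hence the minimizers are bounded, and $(f(u_n)-t)_+\to0$. Any limit point $(u,\tau)$ thus has $u\in A$ and satisfies
$$V(z)\ge V(z+\tau v)-\gamma'\tau+\|u-x\|_2^2+\tau^2\ge V(z)+\|u-x\|_2^2+\tau^2.$$
It follows that $(u_n,\tau_n)\to(x,0)$. In particular, $\tau_n<\tau_0$ for large $n$.

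The hypothesis on $v$ gives $\beta\|z+\tau v\|_1=\beta\|z\|_1+\beta\tau\|v\|_1$. So $\Psi_n$ is the sum of a $C^1$ function and the convex function $\alpha\|z+\tau v-u\|_1+\beta\|u\|_1$. For large $n$, first-order optimality gives subgradients $\sigma_n$ and $\sigma_n'$ of $\|\cdot\|_1$, at $z+\tau_nv-u_n$ and at $u_n$ respectively, such that
$$2n\,(f(u_n)-t)_+\nabla f(u_n)=\alpha\sigma_n-\beta\sigma'_n-2(u_n-x),\tag{3}$$
$$\alpha\langle\sigma_n,v\rangle-\beta\|v\|_1-\gamma'+2\tau_n\ge0.\tag{4}$$

Pass to a subsequence along which $\sigma_n\to\sigma$ and $\sigma'_n\to\sigma'$ in $[-1,1]^d$. Set $g:=\alpha\sigma-\beta\sigma'$. The left side of (3) lies in the closed cone $\mathcal C$, so $g\in\mathcal C$. Also $\|g\|_\infty\le\alpha+\beta=1$.

If $i\in D(z)$, the $i$-th entry of $z+\tau_nv-u_n$ is nonzero for large $n$. Hence $|\sigma_i|=1$ and $|g_i|\ge\alpha-\beta=\eta$.

Finally, (4) gives
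$$\gamma'\le\sum_i\big(\alpha\sigma_iv_i-\beta|v_i|\big).$$
The $i$-th term is at most $\eta|v_i|$. It is also at most $\alpha\sigma_iv_i-\beta\sigma_i'v_i=g_iv_i$. This proves the last conclusion. ∎

### A.3 Proof of Lemma 3.2

Apply Lemma 3.1 with $v=0$. If $\eta=1$, then $|D(z)|\le\|g\|_2^2\le\kappa$ by (1), so $|D(z)|\le k$. If $k=s$ and $\eta^2>\theta$, then (1) gives $\|g_{H^c}\|_2^2\le\theta<\eta^2$. Hence $D(z)\subseteq H$, and $|H|=k$.

By (P1), $V(0)$ does not depend on $\eta$, so we may take $\eta=1$ for the second claim. The function $\tau\mapsto V((1-\tau)y)$ is Lipschitz and vanishes at $0$. By Lemma 3.1, the Cauchy–Schwarz inequality and (1), its derivative is at most $\sqrt\kappa\,\|y\|_2$ almost everywhere. Integrating over $[0,1]$ proves the claim. ∎

### A.4 Proof of Lemma 3.3

We attach a small cube in $F$ to each point of $E_j$, and then bound how much mass is sent to each point of $F$.

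**Step 1: Moving toward the projection preserves it.** Let $x=\pi(z)$, and let $z'$ lie coordinatewise between $z$ and $x$. For any $x'\in A$, (P2) gives
$$c(z',x')\ge c(z,x')-c(z,z')\ge c(z,x)-c(z,z')=c(z',x).$$
Thus $x$ is a minimizer for $z'$, and every minimizer for $z'$ is a minimizer for $z$. The lexicographic rule gives $\pi(z')=x$.

**Step 2: The cubes.** Partition $E_j$ into sets $E_{S,Z}$ according to
$$S=\{i:|z_i-\pi(z)_i|>h\},\qquad Z=\{i\in S:z_i=0\}.$$
A nonempty part has $|S|\le k$ and $|Z|\le j$. Define
$$F_S:=\{z'\in F:S\subseteq D(z')\}.$$

For $z\in E_{S,Z}$ and $x=\pi(z)$, let $K(z)$ consist of the points $z'$ such that
$$z'_{S^c}=z_{S^c},\qquad z'_i\in x_i+\operatorname{sign}(z_i-x_i)\cdot(0,h)\quad\text{for }i\in S.$$
This cube has $|S|$-dimensional volume $h^{|S|}$. By Step 1, each $z'\in K(z)$ has $\pi(z')=x$, and hence lies in $F_S$. By (P2), it also satisfies $c(z,z')\le c(z,x)\le b$.

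**Step 3: Double counting.** We claim that
$$h^{|S|}\,\mu_p(E_{S,Z})\le e^{2b}\,2^{|S|}\,p^{-|Z|}\,\mu_p(F_S).\tag{5}$$
For $S=\varnothing$, this follows from $E_{\varnothing,\varnothing}\subseteq F_\varnothing$.

Otherwise, fix the coordinates $y$ outside $S$, and write $\nu=\nu_p^{\otimes S}$. For $w\in\mathbb R^S$, let
$$P(w):=\{u\in\mathbb R^S:(u,y)\in E_{S,Z},\ (w,y)\in K(u,y)\}.$$
This set is empty unless $(w,y)\in F_S$. Each $u\in P(w)$ vanishes exactly on $Z$ and satisfies $1\le e^{2b-2c(u,w)}$. By (2),
$$\nu(P(w))\le e^{2b}\prod_{i\in Z}e^{-2|w_i|}\prod_{i\in S\setminus Z}p\,e^{-|w_i|}\le e^{2b}\,p^{|S|-|Z|}\,e^{-\|w\|_1}.$$
The measure $\nu$ dominates $(p/2)^{|S|}e^{-\|w\|_1}\,dw$. Tonelli's theorem therefore gives
$$h^{|S|}\,\nu\{u:(u,y)\in E_{S,Z}\}=\int\nu(P(w))\,dw\le e^{2b}\,2^{|S|}\,p^{-|Z|}\,\nu\{w:(w,y)\in F_S\}.$$
Integrating over $y$ proves (5).

**Step 4: Summation.** By Lemma 3.2, each $z'\in F$ admits at most $3^k$ pairs $(S,Z)$ with $Z\subseteq S\subseteq D(z')$. Summing (5) over the nonempty parts yields
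$$\mu_p(E_j)\le e^{2b}\,(2/h)^k\,p^{-j}\cdot3^k\,\mu_p(F).\qquad∎$$

### A.5 Proof of Lemma 3.4

Admissibility follows from $\theta m_*<1$. By Lemma 3.2, $E_k=\{V\le b\}$ and $V(0)\le\sqrt\kappa$. We connect the measures $\mu_{m/d}$ by one random path and follow $V$ along it.

Let $\xi_1,\dots,\xi_d$ be independent standard Laplace variables. For $\tau\le\tau_*:=\ln m_*$, set
$$z_i(\tau):=\operatorname{sign}(\xi_i)\,\big(|\xi_i|+\tau-\ln d\big)_+,\qquad m:=e^\tau,\qquad M:=\|z(\tau)\|_0.$$
Since $\tau\le\ln d$, memorylessness of the exponential distribution gives $z(\tau)\sim\mu_{m/d}$. The count $M$ is binomial, with mean $m$ and variance at most $m$. In particular,
$$\int_{-\infty}^{\tau_*}\mathbb E\sqrt{\theta M}\,d\tau\le2\sqrt{\theta m_*}\le2.\tag{6}$$

Each path is piecewise linear and equals $0$ for all sufficiently negative $\tau$. Except at finitely many times, its velocity is $v=\operatorname{sign}(z(\tau))$. This vector satisfies $z_iv_i\ge0$ and $\|v\|_2=\sqrt M$. So Lemma 3.1 bounds $\dot V:=\frac d{d\tau}V(z(\tau))$ for almost every $\tau$.

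**Case 1: $k=s$.** Split the sum in Lemma 3.1 into $H$ and $H^c$. By (1),
$$\dot V\le k\eta\,1_{[M>0]}+\sqrt{\theta M}.$$
We have $\mathbb P[M>0]\le\min\{1,e^\tau\}$ and $1+\ln m_*\le2\sqrt{m_*}=2/\eta$. Together with (6), this gives
$$\mathbb E\,V(z(\tau_*))\le\sqrt\kappa+k\eta\,(1+\ln m_*)+2\le3(k+1).$$
Markov's inequality proves (a).

**Case 2: $k>s$.** Now $\eta=1$, and (1) always gives $\dot V\le\sqrt{\kappa M}$.

Suppose that $V(z)\le b$ and $z\notin E_{k-1}$. Then $D(z)$ has exactly $k$ elements, and $v$ vanishes on all of them. Since $|g_i|=1$ on $D(z)$, the other entries of $g$ have squared norm at most $\kappa-k=\theta$. Hence $\dot V\le\sqrt{\theta M}$ at such times.

It follows that $W(\tau):=\min\{V(z(\tau)),b\}$ satisfies, almost everywhere,
$$\dot W\le\sqrt{\theta M}+\sqrt{\kappa M}\,1_{[z(\tau)\in E_{k-1}]}.\tag{7}$$

For $\tau\le0$, we use $\mathbb E\sqrt M\le\mathbb EM=e^\tau$. For $\tau>0$, note that $M>2m$ implies $\sqrt M\le4(M-m)^2/(2m)^{3/2}$. Therefore
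$$\mathbb E\big[\sqrt M\,1_{[z(\tau)\in E_{k-1}]}\big]\le\sqrt{2m}\,\mu_{m/d}(E_{k-1})+\sqrt{2/m}.$$
Let $I$ be the integral in (b). Integrating (7), with $d\tau=dm/m$ and (6), we obtain
$$\mathbb E\,W(\tau_*)\le\sqrt\kappa+2+\sqrt\kappa\,\big(1+\sqrt2\,I+2\sqrt2\big)\le\sqrt\kappa\,\big(7+\sqrt2\,I\big).$$
If (a) fails, then $\mathbb E\,W(\tau_*)\ge b/2\ge8\sqrt\kappa$. This forces $I\ge1/\sqrt2$, so (b) holds. ∎

### A.6 Proof of Theorem 4.1

Normalize as in Section 2.2. Take $t=f_*+\varepsilon/4$ and $h=1/(\sqrt{2k}\,N)$, and choose $b$ and $\eta$ as in Lemma 3.4. By Assumption 3, $A$ meets the unit ball.

Let $z\in F$ and $x=\pi(z)$. Lemma 3.2 gives $\|z-x\|_2^2\le kh^2=\varepsilon/2$. Smoothness gives $\|\nabla f(x)\|_2^2\le2(f(x)-f_*)\le\varepsilon/2$. Hence
$$f(z)\le f(x)+\|\nabla f(x)\|_2\|z-x\|_2+\tfrac12\|z-x\|_2^2\le f_*+\varepsilon.$$
So the algorithm succeeds if any query lies in $F$.

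Put $\zeta:=e^{-2b}(h/6)^k$. In case (a) of Lemma 3.4, Lemma 3.3 shows that a single query lies in $F$ with probability at least
$$\tfrac12\cdot\zeta\,(m_*/d)^k\cdot\tfrac12\ge\frac\zeta4\,(1+\theta d)^{-k}.$$

In case (b), we have $k\ge2$, so $m^{k-5/2}\ge m^{-1/2}$ for $m\ge1$. The scale $m$ has density $\frac14m^{-3/2}$ on $(1,m_*)$. By Lemma 3.3 with $j=k-1$, a single query lies in $F$ with probability at least
$$\frac\zeta{4d^{k-1}}\int_1^{m_*}m^{k-5/2}\,\mu_{m/d}(E_{k-1})\,dm\ge\frac\zeta{8d^{k-1}}.$$

Since $C_kN^k=16/\zeta$, in either case all $T$ queries miss $F$ with probability at most $e^{-2}<1/3$. ∎

### A.7 Proof of Theorem 5.1

Normalize as in Section 2.2. Fix an integer $j$ with $s\le j\le k$, and put $\vartheta:=\min\{1,\kappa-j\}$. We prove that
$$Q\ge\frac13\left(\frac{(1+\vartheta d)N}{600j^{5/2}}\right)^j.\tag{8}$$
Taking $j=k$ gives the first term of the theorem. When $k>s$, taking $j=k-1$ gives the second, and we average the two bounds.

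**Step 1: Construction.** Set
$$\ell:=\frac5N,\qquad\omega:=\frac{\sqrt\vartheta}{2j},\qquad n:=\Big\lfloor\frac N{30\sqrt j}\Big\rfloor\ge30j^2.$$
An instance is specified by a set $S\subset[d]$ of size $j$ and a vector $a\in\mathbb R^S$ with entries in $\frac1{2\sqrt j}+\{3\ell,6\ell,\dots,3n\ell\}$. These entries are at most $1/\sqrt j$, so $\|a\|_2\le1$. Define
$$r(y):=\sqrt{1+\|y\|_2^2}-1,\qquad w(x):=x_S-a-\omega\,r(x_{S^c})\,\mathbf 1,$$
$$\psi(w):=-\frac{\ell^2}{20}\Big(1-\frac{\|w\|_2^2}{\ell^2}\Big)_+^2,\qquad f_{S,a}(x):=\psi(w(x)).$$
The function $f_{S,a}$ vanishes outside the closed *tube* $\{x:\|w(x)\|_2\le\ell\}$. Its minimum is $-\ell^2/20=-\frac54\varepsilon$, attained at $(a,0)$. So Assumption 3 holds, and every $\varepsilon$-optimal point lies in the tube.

**Step 2: Smoothness.** The gradient $\nabla\psi(w)=\frac15(1-\|w\|_2^2/\ell^2)_+\,w$ is $\frac25$-Lipschitz and has norm at most $\frac15$. The gradient $\nabla r$ is $1$-Lipschitz and has norm at most $1$.

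Since $\omega^2j\le1$, the Jacobian of $w$ is $1$-Lipschitz and has operator norm at most $\sqrt2$. By the chain rule, $\nabla f_{S,a}$ has Lipschitz constant at most $2\cdot\frac25+\frac15=1$. The function $f_{S,a}$ is also bounded and Lipschitz.

**Step 3: Approximate sparsity.** With $q=\nabla\psi(w(x))$, the gradient of $f_{S,a}$ equals $q$ on $S$ and $-\omega\langle q,\mathbf 1\rangle\nabla r(x_{S^c})$ on $S^c$. Hence
$$\|\nabla f_{S,a}(x)\|_2^2\le(1+\omega^2j)\|q\|_2^2\le\frac\kappa j\,\|q\|_2^2.$$
The $s$ largest entries of $q$ have squared norm at least $\frac sj\|q\|_2^2$. They therefore carry at least the fraction $s/\kappa=\rho$, and Assumption 1 holds.

**Step 4: Each point lies in few tubes.** Fix $x$, and fix an ordering of $[d]$ by decreasing $|x_i|$. Suppose that $\vartheta>0$ and that $x$ lies in the tube of $(S,a)$. We have $a_i-\ell>\omega$ and $r(y)\ge\|y\|_2-1$, so
$$x_i\ge a_i-\ell+\omega\,r(x_{S^c})>\omega\|x_{S^c}\|_2\qquad\text{for all }i\in S.$$
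At most $\omega^{-2}$ coordinates outside $S$ exceed $\omega\|x_{S^c}\|_2$ in magnitude. Thus $S$ lies within the first $j+\omega^{-2}\le5j^2/\vartheta$ places of the ordering. The fraction of $j$-element sets with this property is at most
$$\min\Big\{1,\frac{5j^2}{\vartheta d}\Big\}^j\le\Big(\frac{10j^2}{1+\vartheta d}\Big)^j.$$
When $\vartheta=0$, the right side exceeds $1$, so it is still a valid bound on the fraction of possible sets $S$.

For a fixed $S$, the $n^j$ tubes are disjoint, because distinct vectors $a$ are at distance at least $3\ell$. So for a uniformly random instance, any fixed point lies in the tube with probability at most
$$\delta:=\Big(\frac{10j^2}{(1+\vartheta d)\,n}\Big)^j\le\frac13.$$

**Step 5: Conclusion.** Consider an algorithm making at most $T$ queries, and fix its random seed. Run it with all values and gradients reported as zero. This produces at most $T+1$ points, counting the output, and they do not depend on $(S,a)$.

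If none of these points lies in the tube, the run on $f_{S,a}$ is identical and fails. Averaging over the seed and the instance, the success probability is at most $(T+1)\delta$. Success with probability $2/3$ on every instance therefore requires
$$T\ge\frac2{3\delta}-1\ge\frac1{3\delta}.$$
Since $n\ge N/(60\sqrt j)$, this proves (8). ∎
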